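# Nearly Optimal Lower Bounds for Nonlinear Monotone Equations on a Planar Grid, with Applications

Claude

*Autonomous unpublished manuscript*

**Abstract.** Derivative-free methods for large monotone systems often try to profit from a sparse Jacobian. This paper shows that, in the worst case, even a planar five-point stencil is of almost no help. For every $\eta>0$ we construct systems on the $N\times N$ grid, with a number of unknowns per node that depends on $\eta$ but not on $N$. They are $2$-Lipschitz and $1/N$-strongly monotone, and have their solution in the unit ball. Reaching residual $1/N$ requires $N^{1-\eta}$ evaluations, while $O(N)$ are known to suffice without any sparsity. The bound has three features: (1) it holds for all randomized methods, which may know the stencil and perform unlimited global computation; (2) it persists when derivatives are supplied and polynomially many evaluations are made per round, with a node size that also depends on the degree of the polynomial; (3) it uses only $O(N^2)$ unknowns. As applications, the exponent in Nesterov's rate is optimal for smooth convex five-point problems as the node size grows, and no black-box cycle of $N^{o(1)}$ rounds halves the residual of all these systems.

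## 1. Introduction

We study the number of evaluations needed to solve

$$g(x)=0, \tag{1}$$

where $g:\mathbb R^n\to\mathbb R^n$ is continuous and satisfies $\langle g(x)-g(y),x-y\rangle\ge0$ for all $x,y$. Large systems of this kind often come from discretized boundary value problems [1] or from imaging, so their unknowns lie on a grid. Write $x=(x_P)$, where $P$ runs over the $N\times N$ grid and $x_P\in\mathbb R^w$. We call $g$ a *five-point map* if each block $g_P$ depends only on $x_P$ and on the blocks at the at most four neighbors of $P$.

Solodov and Svaiter [2] introduced a globally convergent projection method for (1), and Zhang and Zhou [3] combined it with spectral steps. Yu, Niu, Ma, and Song [4] used instead the multivariate spectral step of [5], which fits a separate secant slope to each coordinate. This step is designed for diagonal Jacobians, and the three test systems of [4] are diagonal or tridiagonal. One naturally asks whether a method that reads $g$ coordinate by coordinate can be much faster than general-purpose methods whenever the coupling is local.

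For affine maps it can. The coloring technique of Curtis, Powell, and Reid [6] recovers an affine five-point map from $5w+1$ evaluations, whatever its size and conditioning. For nonlinear problems, Griewank and Toint [7] developed partitioned secant updates. Dong et al. [8] minimized sums of convex functions of few variables with nearly linearly many sequential calls to the summands. Recently, Mokhtari and Patitucci [9] obtained gradient complexity bounds that benefit from Hessian sparsity, and noted that they knew of no lower bounds exploiting it.

The classical lower bounds do not answer the question. Nesterov's tridiagonal quadratic [10] is hard for methods that stay in the span of past gradients, and coordinatewise steps leave this span. Bounds for unrestricted methods [11–13], including randomized and parallel ones [14, 15], hide a chain along dense unknown directions, which destroys the sparsity. Bounds on networks [16] assume that the method itself communicates only between neighbors.

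We use the following model. A *method* knows $N$, $w$, the stencil and all constants. In each *round* it chooses some points, using its earlier answers and random bits. For each point it receives the germ of $g$ there, which includes the value and all derivatives that exist. Computation and memory are free.

Fix $\eta\in(0,1)$ and an integer $m\ge0$. We prove that there is $w=O(((m+1)/\eta)^8)$ such that, for all large $N$, no method with $N^{1-\eta}$ rounds of $N^m$ points can do either of the following with probability above $1/4$ on every instance.

* Reach residual $1/N$ for $2$-Lipschitz, $1/N$-strongly monotone five-point maps with a zero in the unit ball (Theorem 8).
* Reach objective error $1/(2N^2)$ for $N^{-2}$-strongly convex functions with a $3$-Lipschitz five-point gradient and a minimizer in the unit ball (Theorem 9).

Known methods perform both tasks with $O(N)$ single evaluations and no sparsity [13, 17]. Thus the time that a local method needs to carry information across the grid is, up to $N^\eta$, needed by every method.

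The proof stores a long chain of table lookups in convex constraints of bounded dimension. Each such constraint magnifies errors, so a plain chain would be exponentially ill conditioned. The main step, Lemma 4, routes erroneous mass away from the constraints in use, so that the accumulated magnification stays small. Several ingredients are borrowed. The lookup problem is in the spirit of proofs of sequential work [18]. We also use polynomial hashing [19], locally consistent marginals [20], networks with variables on their edges [21], and the Peaceman–Rachford map [22].

Section 2 constructs the hard systems. Section 3 derives the lower bounds and their applications, and Section 4 concludes.

## 2. Construction of the Hard Systems

Fix an integer $c\ge6$, and let $p$ be a prime that is large in terms of $c$. Put

$$s=c^2,\quad G=s^2,\quad L=s^3,\quad k=cs^2=L/c,\quad q=p^c,\quad B=p^{c-5}. \tag{2}$$

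Let $\mathbb F$ be the field with $q$ elements. Elements of $\Sigma=\mathbb F^c$ are called *digits*. We write $[B]=\{1,\dots,B\}$ and identify $1,\dots,B+1$ with distinct elements of $\mathbb F$.

The symbol $O^*(X)$ denotes a quantity bounded by $C_1q^{C_2k}X$, where $C_1$ depends only on $c$ and $C_2$ is absolute. The grid will have side $O^*(q^L)$. Since $k=L/c$, factors $O^*(1)$ cost only $O(1/c)$ in the final exponent.

For a string $z$ of at most $k$ field elements, let $z\langle h\rangle$ be the value at $h\in\mathbb F$ of the polynomial with coefficients $z$. Then

$$\#\{h\in\mathbb F: z\langle h\rangle=z'\langle h\rangle\}\le k \quad\text{for distinct strings } z,z' \text{ of equal length.} \tag{3}$$

### 2.1. A Sequential Lookup Problem

Let $H:[B]^L\times\Sigma^L\to\Sigma$ be a table. Elements $\mathbf t=(t_1,\dots,t_L)$ of $[B]^L$ are called *times* and are ordered lexicographically. If $t_\ell>1$, the $\ell$th *source* of $\mathbf t$ is the earlier time $(t_1,\dots,t_{\ell-1},t_\ell-1,B,\dots,B)$. Different indices $\ell$ give different sources.

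Define the *key* $a(\mathbf t)\in\Sigma^L$ and the *result* $r(\mathbf t)\in\Sigma$ recursively by

$$a_\ell(\mathbf t)=\begin{cases}0,&t_\ell=1,\\ r(\ell\text{th source of }\mathbf t),&t_\ell>1,\end{cases}\qquad r(\mathbf t)=H(\mathbf t,a(\mathbf t)). \tag{4}$$

The digit $a_\ell(\mathbf t)$ depends only on $t_1,\dots,t_\ell$. The task is to find $r^*=r(B,\dots,B)$.

**Lemma 1.** *Let $H$ be uniformly random and let $j\ge1$ be an integer. A deterministic procedure that reads at most $Q$ entries of $H$, in fewer than $2^{-L}B^{L-j}$ rounds, outputs $r^*$ with probability at most $Q|\Sigma|^{-j}+|\Sigma|^{-1}$.*

*Proof.* Say that $\mathbf t$ is *reached* when the entry $(\mathbf t,a(\mathbf t))$ is read. Call a read $(\mathbf t,a)$ *lucky* if $a=a(\mathbf t)$ and at least $j$ sources of $\mathbf t$ were not reached in earlier rounds.

Condition on the earlier rounds. They determine the read, and the unread entries remain independent and uniform. Reveal the results in order of time. Whether the next result comes from an unread entry is known before it is revealed, and in that case it is uniform. For the read to be lucky, the first $j$ unreached sources must return prescribed digits of $a$. This has probability at most $|\Sigma|^{-j}$.

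The same argument, applied after the last round, bounds by $|\Sigma|^{-1}$ the probability that the output is correct while the last time is unreached. It remains to show that, without lucky reads, reaching the last time takes at least $2^{-L}B^{L-j}$ rounds.

For $\mathbf i\in[B]^\ell$, let $\theta(\mathbf i)\le\infty$ be the first round in which $(\mathbf i,B,\dots,B)$ is reached. Let $e(\mathbf i,\tau)$ count the indices $\ell'\le\ell$ with $i_{\ell'}>1$ and $\theta(i_1,\dots,i_{\ell'-1},i_{\ell'}-1)\ge\tau$. We prove by downward induction on $\ell$ that

$$\sum_{\tau\le\theta(\mathbf i)}B^{\,j-e(\mathbf i,\tau)}\ge(B/2)^{L-\ell}\quad\text{whenever }\theta(\mathbf i)<\infty. \tag{5}$$

For $\ell=L$, the last summand is at least $1$ because no read is lucky. For $\ell<L$, put

$$F(\theta)=\sum_{\tau\le\theta}B^{\,j-e(\mathbf i,\tau)},\qquad \theta_i=\theta(\mathbf i,i),\qquad Y=(B/2)^{L-\ell-1}.$$

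Note that $\theta_B=\theta(\mathbf i)$, and suppose that $F(\theta_B)<BY/2$. Let $i>1$ and $\theta_i\le\theta_B$. For the prefix $(\mathbf i,i)$, the weights of the rounds $\tau\le\theta_{i-1}$ are divided by $B$, so these rounds contribute less than $Y/2$ to its sum in (5). The induction hypothesis therefore gives $\theta_{i-1}<\theta_i$ and $F(\theta_i)-F(\theta_{i-1})>Y/2$.

Apply this for $i=B,\dots,2$ and use $F(\theta_1)\ge Y$. We obtain $F(\theta_B)\ge BY/2$, a contradiction. This proves (5), and the case $\ell=0$ finishes the proof. □

### 2.2. A Tree of Convex Constraints

Split a key $a$ into $s$ *rows* $a^1,\dots,a^s$ of $s^2$ consecutive digits. Each row belongs to $Z=\Sigma^{s^2}$ and consists of $k$ field elements.

Nonnegative vectors are regarded as finite measures. A *port* consists of measures $\alpha_1,\dots,\alpha_s$ on $Z$ and a measure $\beta$ on $\Sigma$. The *pure port* $(a,r)$ has unit masses at $a^1,\dots,a^s$ and at $r$. Keeping the rows separate makes the dimension of a port $O^*(1)$.

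Elements $t\in[B]^s$ are *local times*. Let $t^+$ be the lexicographic successor of $t$, where the successor of $(B,\dots,B)$ is the *terminal time* $(B+1,1,\dots,1)$. Let $\ell(t)$ be the first position at which $t$ and $t^+$ differ.

A *state* is a string $\omega=(\omega_1,\dots,\omega_s)$ with $\omega_\ell=(u_\ell,\sigma_\ell)\in\mathbb F^s\times\Sigma$. It has $s(s+c)\le k$ field elements. The $\sigma_\ell$ will be new digits of the key, and the $u_\ell$ will be hashes of its rows. Write $\omega_{\le\ell}=(\omega_1,\dots,\omega_\ell)$. We say that $(z,\omega)$ *fits* $(t,j)$ if, for every $\ell$,

* the $j$th entry of $u_\ell$ is $z\langle t_\ell\rangle$, and
* $\sigma_\ell=0$ when $t_\ell=1$.

For $h\in\mathbb F$, define the *bucket* of a state by

$$b_{t,h}(\omega)=\big(\omega_{\le1}\langle t_2\rangle,\ \dots,\ \omega_{\le s-1}\langle t_s\rangle,\ \omega\langle h\rangle\big)\in\mathbb F^s. \tag{6}$$

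**Construction 2 (tree system).** Take the rooted tree of depth $G$ in which the children of each inner vertex are indexed by $(t,h,b)\in[B]^s\times\mathbb F\times\mathbb F^s$. Concatenating the indices $t$ along the path to a vertex of depth $\gamma$ gives its *time prefix* in $[B]^{\gamma s}$. Every vertex has a port, and all unknowns are nonnegative.

*Step 1 (root).* Require each $\alpha_j$ of the root to be the unit mass at $0$.

*Step 2 (inner vertices).* Consider a vertex of depth $\gamma<G$. For $t\in[B]^s$ and $j\le s$, it has an unknown measure $\pi_{t,j}$ on the triples $(z,\omega,\omega')$ such that $(z,\omega)$ fits $(t,j)$, $(z,\omega')$ fits $(t^+,j)$, and $\omega'_\ell=\omega_\ell$ for $\ell<\ell(t)$. It also has an unknown measure $\tau_t$ on pairs $(\omega,\omega')$.

Denote the $\omega$-marginal of $\tau_t$ by $\mu_t$. At the terminal time, let $\mu_t$ be the $\omega'$-marginal of $\tau_{(B,\dots,B)}$. Impose the following linear equations.

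(a) The $z$-marginal of $\pi_{t,j}$ is $\alpha_j$, and its $(\omega,\omega')$-marginal is $\tau_t$.

(b) The $\omega'$-marginal of $\tau_t$ is $\mu_{t^+}$.

(c) The $\sigma_1$-marginal of the terminal measure $\mu_t$ is $\beta$.

(d) To obtain the port of the child $(t,h,b)$, restrict $\pi_{t,j}$ and $\tau_t$ to $\{b_{t,h}(\omega)=b\}$ and multiply them by $q^{-1/2}$. The child's $\beta$ is the resulting marginal of $\sigma'_{\ell(t)}$. Its $\alpha_j$ is the resulting marginal of $z$, after the digits in key positions $\gamma s+1,\dots,\gamma s+s$ have been overwritten by $\sigma_1,\dots,\sigma_s$ if these positions lie in row $j$.

*Step 3 (leaves).* Identify $\mathbb F$ with $\{0,\dots,p-1\}^c$, so that digits and rows become integer vectors $\bar r$ and $\bar z$. For each measure of a port, record its mass, its vector of first moments, and the integral of the squared norm. This maps a port linearly to its *moment vector* in $\mathbb R^d$, where $d=s(L+1)+2(s+1)$. There are linear functionals $\mathcal D_a$ and $\mathcal E_r$ on $\mathbb R^d$ whose values on moment vectors are

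$$\mathcal D_a=\sum_j\sum_z\alpha_j(z)|\bar z-\bar a^j|^2,\qquad \mathcal E_r=\sum_{r'}\beta(r')|\bar r'-\bar r|^2.$$

Let $C$ be the convex cone generated by the moment vectors of the pure ports, and put $\varepsilon_0=q^{-3L}$. At a leaf with time prefix $\mathbf t$, require the moment vector to belong to

$$C_{\mathbf t}=\{y\in C:\ \mathcal E_{H(\mathbf t,a)}(y)\le4sp^2\,\mathcal D_a(y)+\varepsilon_0\ \text{ for all }a\in\Sigma^L\}. \tag{7}$$

Only the sets $C_{\mathbf t}$ depend on $H$. The next lemma shows that a query exposes at most one table entry per leaf.

**Lemma 3.** *The set $C_{\mathbf t}$ contains every nonnegative multiple of the moment vector of each pure port $(a,H(\mathbf t,a))$. For every $x\in\mathbb R^d$, the germ at $x$ of the projection onto $C_{\mathbf t}$ is determined by at most one entry of $H$, whose position depends only on $x$ and $\mathbf t$.*

*Proof.* For the pure port $(a,H(\mathbf t,a))$, the left side of the inequality indexed by $a$ vanishes. For $a'\ne a$, the left side is at most $sp^2$, and $\mathcal D_{a'}\ge1$. This proves the first claim.

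Let $y_0$ denote the coordinate of $y$ that records the mass of $\beta$. On the generators of $C$, and hence on $C$, we have $\mathcal E_r(y)\le sp^2y_0$, and $\mathcal D_a(y)+\mathcal D_{a'}(y)\ge y_0/2$ for $a\ne a'$. Therefore the closed sets

$$U_a=\{y\in C:\ 4sp^2\mathcal D_a(y)+\varepsilon_0\le sp^2y_0\}$$

are pairwise disjoint. They do not depend on $H$, and inequality $a$ in (7) holds strictly on $C\setminus U_a$.

Let $P_C$ be the projection onto $C$. If $P_Cx$ lies in no $U_a$, the projection onto $C_{\mathbf t}$ agrees with $P_C$ near $x$.

Suppose that $P_Cx\in U_a$. For $x'$ near $x$, the point $P_Cx'$ lies in no other $U_{a'}$. If it satisfies inequality $a$, it belongs to $C_{\mathbf t}$. Otherwise, project $x'$ onto the intersection of $C$ with that one inequality. The projection satisfies the inequality with equality, so it lies in $U_a$ and satisfies all the others. In both cases only $H(\mathbf t,a)$ is needed. □

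We now describe the intended solution. Let $v$ have depth $\gamma$ and time prefix $\mathbf i$. Let $a_v$ consist of the first $\gamma s$ digits of the keys of the times beginning with $\mathbf i$, followed by zeros. Put $r_v=r(\mathbf i,B,\dots,B)$.

If $v$ is inner, its *true state* $\omega^t$ has

$$u_\ell=(a_v^1\langle t_\ell\rangle,\dots,a_v^s\langle t_\ell\rangle),$$

and its $\sigma_\ell$ is digit $\gamma s+\ell$ of the keys of the times beginning with $(\mathbf i,t)$. At the terminal time we take $\sigma=(r_v,0,\dots,0)$. By (4), the digit $\sigma_{\ell(t)}$ of $\omega^{t^+}$ equals $r_{v'}$ for every child $v'$ with first index $t$.

The root is *active*. The active children of an active vertex are

$$v(t,h)=(t,h,b_{t,h}(\omega^t)),\qquad t\in[B]^s,\ h\in\mathbb F.$$

Thus there are $(B^sq)^\gamma$ active vertices of depth $\gamma$. Give each of them $q^{-\gamma/2}$ times the pure port $(a_v,r_v)$. If it is inner, put mass $q^{-\gamma/2}$ at $(a_v^j,\omega^t,\omega^{t^+})$ in $\pi_{t,j}$ and at $(\omega^t,\omega^{t^+})$ in $\tau_t$. Set all other unknowns to zero. This satisfies Steps 1 and 2 by definition, and Step 3 by Lemma 3.

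Next consider arbitrary nonnegative values of the unknowns. The *violation* of a scalar equation is its absolute residual, and that of a leaf constraint is the distance to $C_{\mathbf t}$. Let $\rho_v$ be the largest violation among the constraints of $v$. For an active vertex of depth $\gamma$, define

$$D_v=\sum_j\alpha_j\{z\ne a_v^j\},\qquad E_v=\beta\{r\ne r_v\},$$

$$\Lambda_\gamma=4sLp^4(6k^s)^{G-\gamma},\qquad \Delta_v=\max\{0,\ E_v-\Lambda_\gamma D_v\}.$$

Since $B/q=p^{-5}$, we may take $p$ so large that

$$s^2k^sB\Lambda_0/q\le1/2. \tag{8}$$

**Lemma 4.** *An active leaf satisfies $\Delta_v\le\varepsilon_0+O^*(\rho_v)$. An active inner vertex satisfies*

$$\Delta_v\le2q^{-1/2}\sum_{t,h}\Delta_{v(t,h)}+O^*(\rho_v). \tag{9}$$

*Proof.* At a leaf, $E_v\le\mathcal E_{r_v}$ and $\mathcal D_{a_v}\le Lp^2D_v$. The functionals in (7) have norm $O^*(1)$, so the inequality indexed by $a_v$ gives the first claim.

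Let $v$ be inner, and assume first that $\rho_v=0$. A part of $\omega$, of $\omega'$, or of a bucket is *right* if it agrees with the corresponding part for the true state, and *wrong* otherwise.

A *block of level* $\ell$ is the set of local times with given $t_1,\dots,t_\ell$, where $0\le\ell\le s$. Transitions inside such a block preserve $\omega_{\le\ell}$. By (b), the $\omega_{\le\ell}$-marginal of $\mu_t$ is therefore constant on the block. So is $\omega^t_{\le\ell}$.

*Wrong rows.* For a block $I$ of level $\ell$, put

$$\delta_I=\sum_j\alpha_j\{z\ne a_v^j:\ z\langle t_i\rangle=a_v^j\langle t_i\rangle\text{ for all }i\le\ell\}.$$

Write $\delta_t$ for $\delta_{\{t\}}$. From (3) and (a), respectively, we obtain

$$\sum_{I\text{ of level }\ell}\delta_I\le k^\ell D_v,\qquad \sum_j\pi_{t,j}\{z\ne a_v^j,\ \omega_{\le\ell}\text{ right}\}\le\delta_I\quad(t\in I). \tag{10}$$

In $\pi_{t,j}$, a wrong $j$th entry of some $u_i$ or $u_i'$ forces $z\ne a_v^j$. Taking a union over $j$ gives

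$$\tau_t\{\omega_{\le\ell}\text{ right, some }u_i\text{ or }u_i'\text{ wrong}\}\le\delta_I\quad(t\in I). \tag{11}$$

*New errors.* Put $\nu_t=\tau_t\{\omega\text{ right},\ \omega'\text{ wrong}\}$ and $\nu=\sum_t\nu_t$. For $t$ in a block $I$ of level $\ell$, we claim that

$$\mu_t\{\omega_{\le\ell}\text{ right},\ \omega\text{ wrong}\}\le\delta_I+\sum_{t'\in I}\nu_{t'}. \tag{12}$$

At the first time of $I$, the digits $\sigma_i$ with $i>\ell$ are zero and hence right, so (11) bounds the left side by $\delta_I$. The transition from $t'$ to its successor in $I$ adds at most $\nu_{t'}$. This proves (12). For $\ell=0$ the argument extends to the terminal time, and (c) yields

$$E_v\le D_v+\nu. \tag{13}$$

*Collisions.* For a block $I$ of level $\ell\ge1$, let $\chi_I$ be the $\mu_t$-mass on which $\omega_{\le\ell}$ is wrong but the first $\ell-1$ entries of the bucket are right. By (6), this does not depend on $t\in I$ or on $h$. Put $\chi_I=0$ at level $0$, and let $\chi_\ell$ be the sum of $\chi_I$ over the blocks of level $\ell$.

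Let $I$ have level $\ell<s$, and let $I'$ run over its $B$ subblocks of level $\ell+1$. Split the mass counted by $\chi_{I'}$ into two parts. The part with $\omega_{\le\ell}$ right is bounded by (12). In the other part, $\omega_{\le\ell}$ is wrong although $\omega_{\le\ell}\langle t_{\ell+1}\rangle$ is right. By (3), a given wrong prefix has this property in at most $k$ subblocks. These parts therefore sum to at most $k\chi_I$.

Summing over $I$ and using (10), we find

$$\chi_{\ell+1}\le k\chi_\ell+B(k^\ell D_v+\nu),\qquad\text{so}\qquad \chi_s\le sk^{s-1}B(D_v+\nu).$$

Let $\lambda_{t,h}=\mu_t\{\omega\text{ wrong},\ b_{t,h}(\omega)\text{ right}\}$. Applying (3) to the last entry of the bucket gives

$$\frac1q\sum_{t,h}\lambda_{t,h}\le\frac kq\chi_s\le\frac{sk^sB}{q}(D_v+\nu). \tag{14}$$

*The children.* If $\omega$ is right and $\omega'$ is wrong, then some $u_i'$ is wrong or $\sigma'_{\ell(t)}$ is wrong. Indeed, all other digits of $\omega'$ are copied or zero. Hence (d), (10), and (11) give, for every $h$,

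$$\nu_t\le\delta_t+\sqrt q\,E_{v(t,h)},\qquad \sqrt q\,D_{v(t,h)}\le\delta_t+s\lambda_{t,h}.$$

Put $\Lambda=\Lambda_{\gamma+1}$ and $\Delta=q^{-1/2}\sum_{t,h}\Delta_{v(t,h)}$. Use $E_{v(t,h)}\le\Lambda D_{v(t,h)}+\Delta_{v(t,h)}$, average over $h$, and sum over $t$. By (10) and (14),

$$\nu\le(1+\Lambda)k^sD_v+\frac{s^2k^sB\Lambda}{q}(D_v+\nu)+\Delta.$$

By (8), the coefficient of $D_v+\nu$ is at most $1/2$. Together with (13), this gives

$$E_v\le\big(2+2(1+\Lambda)k^s\big)D_v+2\Delta\le\Lambda_\gamma D_v+2\Delta,$$

which is (9).

Finally, let $\rho_v$ be arbitrary. Nonnegativity and the supports of the $\pi_{t,j}$ remain exact. Define each $\chi_I$ at the first time of $I$. The vertex has $O^*(1)$ unknowns and equations, so every identity between marginals used above holds with error $O^*(\rho_v)$. These errors are summed over $O^*(1)$ indices and multiplied by factors bounded by products of $k^s$, $s^2$, $B$, $\Lambda$, and $\sqrt q$. The coefficient $1/2$ in the last step is unchanged. The total error is thus $O^*(\rho_v)$. □

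### 2.3. Layout on the Grid

We first place the tree on a coarse grid, whose points are called *sites*. Put $M=q^{s+1}$ and place the root at $(0,0)$. Number the indices $t$, and separately the pairs $(h,b)$, by distinct integers in $\{0,\dots,M-1\}$. Place the child $(t,h,b)$ of a vertex of depth $\gamma$ at the parent's site plus $M^{G-\gamma-1}$ times this pair of numbers.

The subtree of a vertex of depth $\gamma$ occupies a square of side $M^{G-\gamma}$. These squares are disjoint at each depth. The whole tree occupies a square of side $M^G=q^{L+s^2}=O^*(q^L)$.

Join each parent to each child by a shortest lattice path. Introduce a nonnegative copy of the child's port at every site of the path, the last copy being the port itself, and require consecutive copies to be equal. Impose (d) on the first copy.

Call the result the *coarse system*. Each site carries $O^*(1)$ unknowns and constraints. Each constraint involves only its own site and an adjacent one.

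**Lemma 5.** *The coarse system has a solution of squared norm $O^*(q^L)$. If a nonnegative vector has violations of Euclidean norm $\epsilon$, then the measure $\beta$ at the root satisfies*

$$\beta\{r\ne r^*\}\le\tfrac18+O^*(q^{L/2}\epsilon),\qquad |\beta(\Sigma)-1|=O^*(\epsilon). \tag{15}$$

*Proof.* Copy the intended solution along the paths. A path leaving depth $\gamma$ has length at most $2M^{G-\gamma}$. Since $B^s\le M$, depth $\gamma$ contributes to the squared norm at most

$$O^*\big((B^sq)^\gamma\,q^{-\gamma}M^{G-\gamma}\big)=O^*(M^G).$$

This proves the first claim.

Let $\epsilon_v$ be the norm of the violations at $v$ and on the paths to its children, so that $\sum_v\epsilon_v^2=\epsilon^2$. The Cauchy–Schwarz inequality along each path gives $\rho_v=O^*(M^{(G-\gamma)/2}\epsilon_v)$. Iterate Lemma 4, and apply the Cauchy–Schwarz inequality to the active vertices at each depth. Then

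$$\Delta_{\rm root}\le 2^Gq^{-G/2}(B^sq)^G\varepsilon_0+\sum_{\gamma=0}^G2^\gamma q^{-\gamma/2}(B^sq)^{\gamma/2}\,O^*\big(M^{(G-\gamma)/2}\epsilon\big).$$

The first term is at most $1/8$ for large $p$, and the sum is $O^*(q^{L/2}\epsilon)$. Step 1 gives $D_{\rm root}=O^*(\epsilon)$, which proves the first estimate in (15). The second follows from Step 1 and the total masses in (a) and (c). □

It remains to make the number of unknowns per node independent of $p$. Put $w=16d$. Divide the $w$ coordinates at each node of the $N\times N$ grid into four equal groups, facing north, south, east, and west.

Let $S$ be the permutation matrix that exchanges the two groups facing each other across each edge. It fixes the groups facing out of the grid. Thus $S=S^T=S^{-1}$, and $S$ depends only on $N$ and $w$.

**Lemma 6.** *There is an absolute constant $C_0$ with the following property. Put $\Gamma=q^{L+C_0k}$, and let $p$ be large and $N\ge\Gamma$. For every table $H$ there is a product $K=\prod_PK_P$ of closed convex sets $K_P\subset\mathbb R^w$ such that:*

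(i) *some $y^*\in K$ satisfies $Sy^*=y^*$ and $\|y^*\|^2\le\Gamma$;*

(ii) *a fixed rule, independent of $H$, recovers $r^*$ from any $y\in K$ with $\|y-Sy\|^2\le1/\Gamma$;*

(iii) *the germ of the projection $P_K$ at any point is determined by at most $N^2$ entries of $H$, whose positions depend only on that point.*

*Proof.* Write the coarse constraints as $A_e\xi\in C_e$, where $\xi\ge0$ and $C_e$ is $\{0\}$, $\{1\}$, or a set (7). Each $A_e$ has at most $d$ rows. Choose an integer $W\ge2$ with $W=O^*(1)$ that bounds the entries of the $A_e$ and the numbers of unknowns and constraints at any site.

Represent unknown number $i\le W$ of site $(I,J)$ by a horizontal segment, its *bus*,

$$[(I-1)W,\ (I+2)W+1]\times\{JW+i\}.$$

Represent constraint number $i\le W$ of that site by a vertical segment, its *collector*,

$$\{IW+i\}\times[(J-1)W,\ (J+2)W+1].$$

A collector crosses the bus of each unknown that it involves at exactly one node, interior to both segments. All segments fit in a square of side $O^*(q^L)$, and each edge lies on at most four of them.

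On each of its edges, assign to a bus one pair of facing coordinates. Assign to a collector one such pair for each row of $A_e$. Define $K_P$ by the following conditions on the coordinates belonging to $P$.

* At the left end of a bus, its value is nonnegative. At an interior node, its two values are equal. At the right end there is no condition.
* At the bottom of a collector, its value is zero. At the top, its value belongs to $C_e$.
* At an interior node of a collector, the upper value equals the lower value plus one term for each bus having that node in its interior. The term is the bus value times the corresponding column of $A_e$.
* Unused coordinates are zero.

Thus $K_P$ is the product of a set independent of $H$ and at most one set (7). Lemma 3 proves (iii).

Given the solution $\xi$ from Lemma 5, put its entries on the buses and the partial sums of $A_e\xi$ on the collectors. This gives $y^*\in K$ with $Sy^*=y^*$. All segments have length $O^*(1)$, and every unknown occurs in $O^*(1)$ constraints. Hence $\|y^*\|^2=O^*(q^L)$.

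Conversely, let $y\in K$, and read $\xi\ge0$ from the left ends of the buses. Telescope along a collector and along the buses that it crosses. The value at its top differs from $A_e\xi$ by at most $O^*(1)$ times the norm of the entries of $y-Sy$ on those segments. Each entry is counted for $O^*(1)$ constraints. Therefore $\xi$ has violations of norm $\epsilon=O^*(\|y-Sy\|)$.

Choose $C_0$ to exceed the absolute exponents in these estimates and in (15) by a sufficient margin. The factors depending only on $c$ are absorbed by taking $p$ large. Then the segments fit in the grid and (i) holds. Under the hypothesis of (ii), Lemma 5 gives $\beta\{r\ne r^*\}\le1/4$ and $\beta(\Sigma)\ge3/4$. So $r^*$ is the index of the largest entry of $\beta$. □

## 3. Lower Complexity Bounds and Applications

Fix $\eta\in(0,1)$ and an integer $m\ge0$. Call a method *fast* if it uses at most $N^{1-\eta}$ rounds of at most $N^m$ points each. The case $m=0$ is the usual sequential model.

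Let $c$ be the least integer greater than $(2m+13+C_0)/\eta$. Then

$$w=16d=O(c^8)=O\big(((m+1)/\eta)^8\big).$$

For large $N$, let $p$ be the largest prime for which $32\Gamma\le N$, and take $K$ from Lemma 6.

**Lemma 7.** *Let $N$ be large. For every fast randomized method that receives germs of $P_K$, there is a table $H$ for which its output $\hat x$ satisfies*

$$\|y-Sy\|^2\le32/N,\qquad y=P_K\hat x, \tag{38}$$

*with probability at most $1/4$.*

*Proof.* By Bertrand's postulate, for large $N$,

$$N\le q^{L+(C_0+1)k}\le q^{2L}.$$

Fix the random bits of the method. By Lemma 6(iii), we can simulate it and compute $y$ in at most $N^{1-\eta}+1$ rounds, reading $Q\le N^{m+3}$ entries of $H$. If (38) holds, Lemma 6(ii) yields $r^*$.

Take $j=(2m+7)k$. Since $ck=L$, we have $Q|\Sigma|^{-j}\le q^{-L}$. Moreover,

$$2^{-L}B^{L-j}\ge2^{-L}q^{L(1-(2m+12)/c)},\qquad N^{1-\eta}\le q^{L(1-\eta+(C_0+1)/c)}.$$

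By the choice of $c$, the first exponent is strictly larger than the second. Lemma 1 therefore applies for large $N$. For a uniformly random table, it bounds the probability of (38) by $q^{-L}+q^{-c}\le1/4$. Averaging over the random bits gives the required table. □

### 3.1. Nonlinear Systems of Monotone Equations

**Theorem 8.** *For every $\eta\in(0,1)$ and integer $m\ge0$ there is $w=O(((m+1)/\eta)^8)$ such that the following holds for all large $N$. There is a finite family of five-point maps on the $N\times N$ grid, with $w$ unknowns per node, that are $2$-Lipschitz and $1/N$-strongly monotone and have their zero in the unit ball. For every fast randomized method, some member $g$ of the family satisfies*

$$\Pr\big[\|g(\hat x)\|\le1/N\big]\le1/4,$$

*where $\hat x$ is the output of the method.*

*Proof.* Define

$$T=S(2P_K-I),\qquad \tilde g(x)=x-(1-1/N)\,T(x).$$

The map $T$ is nonexpansive, so $\tilde g$ is $2$-Lipschitz and $1/N$-strongly monotone. It is a five-point map because $P_K$ acts node by node. Its germs are determined by those of $P_K$.

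Lemma 6(i) gives $T(y^*)=y^*$, and hence $\tilde g(y^*)=y^*/N$. By strong monotonicity, the zero of $\tilde g$ lies within $\|y^*\|$ of $y^*$. Its norm is therefore at most $2\sqrt\Gamma\le\sqrt N$.

Suppose that $\|\tilde g(x)\|\le N^{-1/2}$. Strong monotonicity gives $\|x-y^*\|\le2\sqrt N$, so $\|T(x)\|\le3\sqrt N$. It follows that

$$\|x-T(x)\|=\|\tilde g(x)-T(x)/N\|\le4N^{-1/2}.$$

With $y=P_Kx$ and $e=x-y$, we have

$$x-T(x)=(y-Sy)+(e+Se).$$

The two terms lie in different eigenspaces of $S$ and are orthogonal. Thus $\|y-Sy\|^2\le16/N$, and (38) holds. The theorem follows from Lemma 7 on setting $g(x)=N^{-1/2}\tilde g(N^{1/2}x)$. □

For any $2$-Lipschitz monotone map with a zero in the unit ball, the anchored extragradient method started at $0$ attains residual $O(1/i)$ after $i$ evaluations [13]. Hence Theorem 8 is sharp up to the factor $N^\eta$. In terms of the condition number $\kappa\le2N$ and the dimension $n=wN^2$, the lower bound is both $\Omega(\kappa^{1-\eta})$ and $\Omega(n^{(1-\eta)/2})$.

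### 3.2. Smooth Convex Minimization and Multilevel Cycles

The same sets give gradient systems that consist of a known linear coupling and a nonlinearity acting node by node. This is the form of the third test problem in [4], with vectors in place of scalars.

**Theorem 9.** *Let $\eta,m,w$ be as in Theorem 8. For all large $N$ there is a finite family of $N^{-2}$-strongly convex functions on the $N\times N$ grid, with $3$-Lipschitz gradients and minimizers in the unit ball, such that*

$$\nabla f(x)=Ax+\big(\phi_P(x_P)\big)_P,\qquad A=\tfrac12(I-S)+N^{-2}I,$$

*where each $\phi_P:\mathbb R^w\to\mathbb R^w$ is monotone. For every fast randomized method that receives germs of $f$, some member of the family satisfies*

$$\Pr\big[f(\hat x)-\min f\le1/(2N^2)\big]\le1/4.$$

*Proof.* Put

$$\tilde f(x)=\tfrac12\operatorname{dist}(x,K)^2+\tfrac18\|x-Sx\|^2+\tfrac1{2N^2}\|x\|^2.$$

Its gradient is $Ax+x-P_Kx$. This has the stated form and gives the stated constants. The germs of $\tilde f$ are determined by those of $P_K$.

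Lemma 6(i) yields $\min\tilde f\le\tilde f(y^*)\le1/(2N)$. In particular, the minimizer has norm at most $\sqrt N$. If $\tilde f(x)-\min\tilde f\le1/(2N)$, then $\tilde f(x)\le1/N$, and $y=P_Kx$ satisfies

$$\|y-Sy\|\le\|x-Sx\|+2\|x-y\|\le\sqrt{8/N}+2\sqrt{2/N}=\sqrt{32/N}.$$

Apply Lemma 7 and set $f(x)=\tilde f(N^{1/2}x)/N$. □

On these functions, the accelerated gradient method started at $0$ has error at most $6/(i+1)^2$ after $i$ gradients [17]. So $4N$ gradients suffice, and Theorem 9 is also sharp up to $N^\eta$. Here $\kappa\le3N^2$, and the lower bound is $\Omega(\kappa^{(1-\eta)/2})$.

Multigrid methods aim at a convergence factor independent of the mesh [23]. The next corollary limits this aim for black-box methods. A *cycle* is a deterministic procedure that maps a point to a new point and accesses the problem only through rounds of at most $N^m$ evaluations.

**Corollary 10.** *Let $\eta,m,w$ be as above and let $N$ be large. Suppose that a cycle halves $\|g(x)\|$ from every starting point, for every map in Theorem 8. Then it uses $\Omega(N^{1-\eta}/\log N)$ rounds in the worst case. The same holds for a cycle that halves $f(x)-\min f$ for every function in Theorem 9.*

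*Proof.* We have $\|g(0)\|\le2$ and $f(0)-\min f\le3/2$. Hence $O(\log N)$ cycles reach the accuracy of the corresponding theorem. The resulting method cannot be fast. □

## 4. Conclusion

On a planar five-point stencil with boundedly many unknowns per node, the worst-case evaluation exponents of monotone equations and of smooth convex minimization come arbitrarily close to those of dense problems. This holds with only $O(N^2)$ unknowns, and against randomized, parallel, and higher-order methods. Componentwise secants, sparse Jacobian recovery, and global communication therefore cannot improve these exponents uniformly over all node sizes.

The node size in the construction is large and grows as $\eta$ decreases. The nonlinearity varies from node to node, and no uniform ellipticity is imposed. The theorems do not cover one-dimensional grids, five-point systems with one unknown per node, or uniformly elliptic problems.
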